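# Sharp feasibility thresholds for matching empirical L-moments with smooth and unimodal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many empirical L-moments a maximum entropy family of quantile functions can match exactly. Without shape constraints, a sample with $d$ distinct values admits a match of order $k$ if and only if $k\le 2d-1$, and the match is unique. Our main contribution concerns unimodality. We consider iid samples of size $n$ from a regular unimodal distribution with an interior mode and von Mises tails of finite mean. If the density has a nondegenerate smooth maximum, the largest order admitting a unimodal match, divided by an explicit multiple of $n^{1/5}$, converges to a universal continuous law. Modes of other positive orders have analogous limits. If the density has a corner at its mode, the largest order is asymptotic in probability to a constant times $(n/\log n)^{1/3}$, and we identify the constant through an extremal problem. In each case the maximum entropy family asymptotically reaches the order beyond which no unimodal distribution matches the data.

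## 1 Introduction

Models of financial returns are often calibrated by matching descriptive measures of shape. The L-moments of Hosking (1990) suit this purpose because they require only a finite mean. Each additional L-moment makes the model more flexible, but the calibration equations eventually cease to have a solution. We shall determine when this happens.

Our starting point is the paper [S], which constructs maximum entropy families interpolating $k$ L-moments. Its main result, Theorem 4, states that the empirical equations have a unique solution almost surely. It assumes a positive continuous density and limits $k$ to about $n$. The same paper observes that almost sure solvability fails under unimodality. Its substitute, Proposition 4, gives solvability with probability tending to one when $k$ is fixed and the quantile level of the mode is known.

We improve both statements. Theorem 1 replaces the hypotheses of Theorem 4 by the necessary and sufficient condition $k\le 2d-1$. Theorems 2 and 3 give the sharp range of $k$ under unimodality, with known or unknown mode, for populations satisfying (A1)–(A3) of Section 4.2. For example, let $K_n$ be the largest order that the unimodal family can match. Then

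$$
\frac{K_n}{(\pi^2n/8)^{1/5}}\xrightarrow{d}Z\quad\text{for Gaussian data},\qquad
\frac{K_n^3\log n}{n}\xrightarrow{P}\frac{3}{4\kappa^2}\quad\text{for Laplace data}.
$$

The law of $Z$ and the constant $\kappa$ are defined in Section 6 by variational problems. We do not evaluate them in closed form.

The link between expected order statistics and moment problems goes back to Kadane (1974); see also Papadatos (2017). Theorem 1 combines this link with the classical count of zeros in Karlin and Studden (1966) and the entropy duality of Borwein and Lewis (1991). Hosking (2007) studies a different entropy problem under L-moment constraints, and Rosen, Scholten and Vinzant (2020) study moment cones of monotone functions. A growing number of L-moments is used by Alvarez, Chiann and Morettin (2025) and Alvarez and Orestes (2026), who minimize a distance between L-moments instead of requiring an exact match.

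The exponent $1/5$ is familiar from the critical bandwidth of Silverman (1981), analysed by Mammen, Marron and Fisher (1992) and Hall and York (2001). We borrow from that literature the idea of a Brownian limit near the mode. Those results concern the shape of a kernel estimator, whereas our upper bounds must exclude every unimodal distribution. We know of no earlier threshold for this problem.

The external results we use are stated in Appendix A.

## 2 The L-moments Inverse Problem in Dual Form

Quantile functions are taken to be integrable and right-continuous. Let $P_r$ be the shifted Legendre polynomials and $L_r(Q)=\int_0^1QP_{r-1}\,du$. As in [S], the empirical L-moments are those of the empirical quantile function $Q_n$. The system to be solved is

$$
L_r(Q)=L_r(Q_n),\qquad r=1,\dots,k. \tag{1}
$$

Let $\mathcal S_k$ be the space of polynomials $S$ of degree at most $k+1$ with $S(0)=S'(0)=S'(1)=0$, and put

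$$
\langle S,Q\rangle=\int_0^1S'\,dQ=-\int_0^1S''Q\,du .
$$

The functions $S''$ fill the span of $P_1,\dots,P_{k-1}$. Thus the equations with $r\ge2$ say that $\langle S,Q\rangle=\langle S,Q_n\rangle$ on $\mathcal S_k$. The equation with $r=1$ fixes the location.

We shall need the following standard form of entropy duality.

**Lemma 1.** *Let $S\mapsto f_S$ be an injective linear map from $\mathcal S_k$ to $L^\infty(0,1)$, and let $y$ be a linear form on $\mathcal S_k$. There is an $S_0$ such that*

$$
\int_0^1 f_S\exp(f_{S_0})\,du=y(S)\quad\text{for all }S
$$

*if and only if $y(S)>0$ whenever $S\ne0$ and $f_S\ge0$. It is then unique.*

*Proof.* Necessity is immediate. The solutions are the critical points of the strictly convex function $S\mapsto\int\exp(f_S)-y(S)$. This function tends to infinity along the ray through any $S\neq0$. If $f_S>0$ on a set of positive measure, the integral grows exponentially. Otherwise $f_{-S}\ge0$, so $-y(S)>0$. Hence there is a unique minimizer. ∎

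## 3 Interpolation by Smooth Distributions

Let $\beta$ be positive and continuous on $(0,1)$, with $u(1-u)\beta(u)$ bounded. Let $\Gamma_k$ consist of the functions

$$
Q(u)=\mu+\int_{1/2}^u\beta(a)\exp\{\beta(a)S'(a)\}\,da,\qquad \mu\in\mathbb R,\ S\in\mathcal S_k .
$$

Let $\Gamma_k'$ consist of the functions $\mu+l_2Q$, where $l_2>0$, $Q\in\Gamma_k$, $Q(1/2)=0$ and $L_2(Q)=1$. These are the two families in Theorem 4 of [S], with $\beta$ the modulus of the growth function.

**Theorem 1.** *Let the sample be any finite list of real numbers with $d$ distinct values, and let $k\ge2$.*

*(a) If $k\le2d-1$, then (1) has exactly one solution in $\Gamma_k$ and exactly one in $\Gamma'_k$.*

*(b) If $k\ge2d$, then $Q_n$ is the only quantile function satisfying (1).*

*In particular, for an iid sample from any continuous distribution, the range of solvability is almost surely $k\le2n-1$.*

*Proof.* The measure $dQ_n$ has $d-1$ atoms $z_i\in(0,1)$. The derivatives of elements of $\mathcal S_k$ are the polynomials $u(1-u)r(u)$ with $\deg r\le k-2$.

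A nonzero $r$ that is nonnegative on $[0,1]$ and vanishes at every $z_i$ has degree at least $2d-2$. In case (a), therefore, $\langle S,Q_n\rangle>0$ whenever $S\ne0$ and $S'\ge0$. Apply Lemma 1 with $f_S=\beta S'$. For $\Gamma_k'$ we must take $l_2=L_2(Q_n)>0$, and we apply the lemma to $\langle S,Q_n\rangle/l_2$.

In case (b), the choice $r=\prod_i(u-z_i)^2$ shows that $dQ$ is carried by the $z_i$. Lagrange polynomials then determine its masses, and $L_1$ determines the location. ∎

## 4 Unimodality Constraints

### 4.1 Parametric solutions

For $v\in[0,1]$, let $\mathcal U_v$ be the set of continuous quantile functions that are concave on $(0,v)$ and convex on $(v,1)$. Every unimodal distribution with finite mean belongs to one of these sets. Define

$$
\varphi_{S,v}(u)=\begin{cases}S(u),&u<v,\\ S(1)-S(u),&u>v,\end{cases}
$$

$$
\mathcal C_k(v)=\{S\in\mathcal S_k:\ S\ge0\text{ on }[0,v],\ S\le S(1)\text{ on }[v,1]\}.
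$$

Note that $S(1)\ge0$ on $\mathcal C_k(v)$. If $0<v<1$ and $Q\in\mathcal U_v$ has a locally absolutely continuous derivative, Fubini's theorem gives

$$
\langle S,Q\rangle=S(1)Q'(v)+\int_0^1\varphi_{S,v}|Q''|\,du. \tag{2}
$$

**Definition 1.** For $0<v<1$, fix a continuous function $\beta$ on $(0,1)$, positive off $v$, with $u^2(1-u)^2\beta(u)$ bounded. The family $\Gamma_k(v)\subset\mathcal U_v$ is given by

$$
Q(v)=\mu,\qquad Q'(u)=\alpha+\Big|\int_v^u\beta\exp(\beta\varphi_{S,v})\,da\Big|,
$$

where $\mu\in\mathbb R$, $\alpha>0$ and $S\in\mathcal S_k$.

This is the unimodal construction of [S, Section 5.2] in our notation.

**Proposition 1.** *(a) If (1) has a solution in $\mathcal U_v$, then $\langle S,Q_n\rangle\ge0$ on $\mathcal C_k(v)$.*

*(b) For $0<v<1$, (1) has a solution in $\Gamma_k(v)$ if and only if $\langle S,Q_n\rangle>0$ on $\mathcal C_k(v)\setminus\{0\}$. In that case*

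$$
\alpha^*=\inf\{\langle S,Q_n\rangle:S\in\mathcal C_k(v),\ S(1)=1\}
$$

*is positive, and there is exactly one solution for each $\alpha\in(0,\alpha^*)$.*

*Proof.* For $Q\in\mathcal U_v$, each set $\{Q'>y\}$ agrees up to a null set with $(0,a)\cup(a',1)$ for some $a\le v\le a'$. The integral of $S'$ over it is $S(a)+S(1)-S(a')\ge0$. Integration over $y>0$ proves (a).

Necessity in (b) follows from (2). Conversely, $\alpha^*>0$ by compactness of the unit sphere of $\mathcal C_k(v)$. Now apply Lemma 1 with $f_S=\beta\varphi_{S,v}$ and $y(S)=\langle S,Q_n\rangle-\alpha S(1)$. ∎

**Definition 2.** Let $K_n(v)$ and $\bar K_n(v)$ be the largest $k$ for which (1) is solvable in $\Gamma_k(v)$ and in $\mathcal U_v$, respectively. Put $K_n=\max_vK_n(v)$ and $\bar K_n=\max_v\bar K_n(v)$.

By Proposition 1, all smaller orders are also solvable, and the choice of $\beta$ is immaterial. For a nonconstant sample, $K_n\le\bar K_n\le2n-1$ by Theorem 1.

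### 4.2 Assumptions on the population

From now on the sample is iid and $Q$ denotes its population quantile function.

**(A1)** The derivative $q=Q'$ is positive and continuous on $(0,1)$. For some $u_0\in(0,1)$, it is $C^1$ off $u_0$, with $q'<0$ on $(0,u_0)$ and $q'>0$ on $(u_0,1)$.

**(A2)** The limits of $-uq'/q$ at $0$ and of $(1-u)q'/q$ at $1$ exist and lie in $(0,2)$.

**(A3)** The mode has an order $\gamma\ge0$. For $\gamma>0$ this means that $|q'|/q\sim c|u-u_0|^\gamma$ as $u\to u_0$, with $c>0$. For $\gamma=0$ it means that $|q'|/q$ is bounded above and away from zero near $u_0$.

The von Mises condition (A2) makes $q$ regularly varying at both ends and implies a finite mean. A density $f$ that is $C^2$ near its mode $m$, with $f''(m)<0$, has $\gamma=1$ and $c=|f''(m)|/f(m)^3$. The Gaussian, logistic and lognormal laws satisfy the assumptions with $\gamma=1$, as do the Student laws with finite mean. The Laplace law satisfies them with $\gamma=0$.

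## 5 Feasibility with Empirical L-moments

Put $N=k+1$. Throughout this section,

$$
N\asymp n^{1/(2\gamma+3)}\quad\text{if }\gamma>0,\qquad N\asymp(n/\log n)^{1/3}\quad\text{if }\gamma=0. \tag{3}
$$

"With high probability" means with probability tending to one.

### 5.1 A weighted inequality

We use three coordinates for the same point:

$$
u=\sin^2(\theta/2),\qquad t=N(\theta-\theta_0),\qquad 0\le\theta\le\pi,
$$

where $\theta_0$ corresponds to $u_0$. Define

$$
g=q\,\{u(1-u)\}^{-1/4},\qquad h=|q'|\{u(1-u)\}^{1/2},\qquad w=u^2(1-u)^2|q'|.
$$

Thus $|q'|\,du=h\,d\theta=h\,dt/N$, and $w$ is integrable by (A2).

The cell $I_j$ is given by $(j-1)\pi/N<\theta\le j\pi/N$, for $1\le j\le N$. Put $j^*=\min(j,N+1-j)$ and $w_j=\int_{I_j}w\,du$. Let $T_\delta$ be the union of the cells with $j^*>\delta N$. We take $0<\delta\le\delta_0$, where $\delta_0=\min(\theta_0,\pi-\theta_0)/(2\pi)$.

We say that a function has *type $\sigma$* if it is entire of exponential type at most $\sigma$. For $S\in\mathcal S_k$, let $G(t)$ be $S$ expressed in the variable $t$. It extends to a periodic function of type $1$. Primes on $S$ and $q$ refer to $u$, and primes on functions of $t$ refer to $t$. Write

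$$
\Delta=S(1),\qquad S=\Delta(3u^2-2u^3)+u^2(1-u)^2p,\qquad D=|\Delta|+|p|+|\dot p|+|\ddot p|,
$$

where $p$ is a polynomial in $u$ and dots denote $t$-derivatives. Finally, set

$$
\|S\|_Q=q(u_0)|\Delta|+\int_0^1|\varphi_{S,u_0}|\,|q'|\,du .
$$

By (2), $\langle S,Q\rangle=\|S\|_Q$ on $\mathcal C_k(u_0)$.

**Lemma 2.** *For all $S\in\mathcal S_k$, with constants independent of $S$ and $N$,*

$$
\sum_jw_j\int_{I_j}D\,dt\le C\|S\|_Q, \tag{4}
$$

$$
\int_{T_\delta}(1+|t|)^\gamma(|G|+|G'|+|G''|)\,dt\le C_\delta N^{1+\gamma}\|S\|_Q, \tag{5}
$$

$$
\sup_{\mathbb R}|G|\le CN^{1+\gamma}\|S\|_Q. \tag{6}
$$

*Proof.* The function $\varphi$ associated with $3u^2-2u^3$ is $O(u^2(1-u)^2)$. Hence $\int|p|w\,du\le C\|S\|_Q$.

Consider the even periodic weight $\Omega(\theta)=w\,|du/d\theta|$. It is continuous and positive except at $0,\pi,\pm\theta_0$. Near each of these points it is comparable to a regularly varying function of the distance to the point. The index is $\gamma$ at $\pm\theta_0$. At $0$ and $\pi$ it is $3-2a>-1$, where $a$ is the corresponding limit in (A2). By Karamata's theorem, $\Omega$ is doubling. Its average $\Omega_N$ is therefore comparable to $Nw_j$ on $I_j$, and (R1) gives (4).

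On a cell in $T_\delta$, (A3) gives $w_j\asymp N^{-1-\gamma}(1+|t|)^\gamma$. Since $|G|+|G'|+|G''|\le CD$, we obtain (5).

Off $T_{\delta_0}$, the function $h$ is bounded below, and $|S|\le|\Delta|+|\varphi_{S,u_0}|$. Together with (5), this gives $\int_0^\pi|S|\,d\theta\le CN^\gamma\|S\|_Q$. Bounding each of the $2N+1$ Fourier coefficients of $S$ by this integral gives (6). ∎

### 5.2 Gaussian approximation

Integration by parts gives, on any bounded interval $I$,

$$
\Big|\int_If\,dY\Big|\le\Big(\sup_I|f|+\operatorname{Var}_If\Big)\operatorname{osc}_IY. \tag{7}
$$

Here $\operatorname{Var}$ denotes total variation. If $I$ has length at least one, the factor in parentheses is at most $2\int_I(|f|+|f'|)$.

Let $W$ be a two-sided Brownian motion. By the Borel–Cantelli lemma,

$$
\zeta=\sup_t\frac{\operatorname{osc}_{[t,t+\pi]}W}{\sqrt{\log(2+|t|)}}<\infty\quad\text{almost surely}.
$$

On any interval $I$ of length at least one, bounded or not, (7) therefore yields the pathwise bound

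$$
\Big|\int_If\,dW\Big|\le C\zeta\int_I\sqrt{\log(2+|t|)}\,(|f|+|f'|)\,dt. \tag{8}
$$

**Proposition 2.** *Under (A1)–(A3) and (3), one can construct a sample of each size $n$ on the same probability space as $W$ so that*

$$
\varepsilon_n(\delta):=\sup_{S\in\mathcal S_k,\ \|S\|_Q=1}\Big|\langle S,Q_n-Q\rangle-\sqrt{\frac Nn}\int_{T_\delta}gG'\,dW\Big|
\le C\sqrt{\frac{\delta N^3\log n}{n}}+o_P(1)
$$

*for each fixed $\delta\le\delta_0$. The constant $C$ does not depend on $\delta$.*

*Proof.* The process

$$
W_n(u)=N^{-1/2}\int_{t(0)}^{t(u)}\{u(t)(1-u(t))\}^{1/4}\,dW(t)
$$

is a standard Brownian motion on $[0,1]$. By (R2), we can arrange that $Q_n(u)=Q(u+e(u))$, where, uniformly in $u$,

$$
e(u)=n^{-1/2}\{W_n(u)-uW_n(1)\}+O_P(\log n/n). \tag{9}
$$

Put $e(0)=e(1)=0$. Lévy's modulus of continuity shows that, with high probability,

$$
|e(u')-e(u)|\le C\sqrt{y\log n/n}\qquad\text{whenever }|u'-u|\le y,\quad y\ge n^{-3/4}. \tag{10}
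$$

Let $M=Q_n-Q$. Let $u_j$ be the midpoint of $I_j$ and $y_j$ its length in the variable $u$. Then $y_j\asymp j^*/N^2$ and $u_j(1-u_j)\asymp(j^*/N)^2$. For $u,u'$ in a cell with $j^*\ge2$, we have

$$
M(u')-M(u)=\int_{u'+e(u)}^{u'+e(u')}q(a)\,da+\int_u^{u'}\{q(a+e(u))-q(a)\}\,da. \tag{11}
$$

By (10), $|e(u)|\le C\sqrt{u(1-u)\log n/n}=o(u(1-u))$ on these cells. Also $|q'|\le Cq/\{u(1-u)\}$ and $y_j\le Cu_j(1-u_j)$. It follows that

$$
\operatorname{osc}_{I_j}M\le Cq(u_j)\sqrt{y_j\log n/n},\qquad j^*\ge2. \tag{12}
$$

*Cells outside $T_\delta$.* We have $S'=u(1-u)r$, with

$$
r=6\Delta+2p\cos\theta+\tfrac12N\dot p\sin\theta .
$$

Thus $|r|+|\dot r|\le Cj^*D$ on $I_j$. Let $\omega_j$ be the oscillation on $I_j$ of $\int_0^ua(1-a)\,dM(a)$. By (7) and (4), the cells outside $T_\delta$ contribute at most

$$
C\|S\|_Q\max_{j^*\le\delta N}\frac{j^*\omega_j}{w_j}
$$

to $|\int S'\,dM|$. For $2\le j^*\le\delta N$, (A2) gives $w_j\asymp y_ju_j(1-u_j)q(u_j)$. Hence (7) and (12) give

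$$
j^*\omega_j/w_j\le C\sqrt{j^*N^2\log n/n}\le C\sqrt{\delta N^3\log n/n}.
$$

For the first cell $(0,y_1]$, put $\Phi(y)=\int_0^yuq\,du$. This function is regularly varying with positive index, and $w_1\asymp\Phi(y_1)\asymp y_1^2q(y_1)$. Fix a small $\eta>0$. By (10), the part $(\eta y_1,y_1]$ contributes at most $C_\eta y_1q(y_1)\sqrt{y_1\log n/n}=o(w_1)$ to $\omega_1$.

Let $F_n$ be the empirical distribution function. Since $ny_1\to\infty$, with high probability $F_n(Q(2\eta y_1))>\eta y_1$. On that event,

$$
\int_{(0,\eta y_1]}u\,dQ_n\le\int_{-\infty}^{Q(2\eta y_1)}F_n(z)\,dz .
$$

The right side has expectation $\Phi(2\eta y_1)$, and the corresponding integral for $Q$ is $\Phi(\eta y_1)$. Apply Markov's inequality and then let $\eta\to0$. This gives $\omega_1/w_1\to0$ in probability. The last cell is treated in the same way.

*Cells in $T_\delta$.* Here $q$ is Lipschitz. By (9)–(11), uniformly over these cells and over $u,u'\in I_j$,

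$$
M(u')-M(u)=n^{-1/2}q(u_j)\{W_n(u')-W_n(u)\}+o_P((nN)^{-1/2}).
$$

The function $g$ and the powers of $u(1-u)$ have variation $O(1/N)$ on each cell. By (7) we may freeze them at $u_j$, and we find that the process defined by

$$
dY=\sqrt{nN}\,\{u(1-u)\}^{-1/2}\,dM-g\,dW
$$

satisfies $\max_{I_j\subset T_\delta}\operatorname{osc}_{I_j}Y=o_P(1)$. Since $S'=NG'/\sqrt{u(1-u)}$, the remaining error is $\sqrt{N/n}\int_{T_\delta}G'\,dY$. By (7), (5) and (3), it is at most

$$
o_P(1)\sqrt{N^{2\gamma+3}/n}\,\|S\|_Q=o_P(1)\|S\|_Q .\qquad∎
$$

### 5.3 Test polynomials

Let $\mathcal E$ be the set of nonzero nonnegative Schwartz functions of some type smaller than $1$. We turn them into polynomials by the classical device of periodization.

**Lemma 3.** *Fix $E\in\mathcal E$, and let $\theta_0+m/N$ range over a compact subset of $(0,\pi)$. For large $N$ there is a polynomial $R_{E,m}(u)$ such that*

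$$
(v-u)u^2(1-u)^2R_{E,m}(u)\in\mathcal C_k(v)\qquad\text{for every }v\in[0,1].
$$

*The difference $R_{E,m}-E(t-m)$ and its first two $t$-derivatives are $O(N^{-b})$ for every $b$, uniformly in $m$ and $u\in[0,1]$.*

*Proof.* Take

$$
R_{E,m}=\sum_\pm\sum_{i\in\mathbb Z}E\big(N(\pm\theta+2\pi i-\theta_0)-m\big).
$$

By Poisson summation this is a nonnegative even trigonometric polynomial, of degree at most $N-5$ for large $N$. It is therefore a polynomial in $u$ of the same degree. Apart from $E(t-m)$, each term has an argument of modulus at least a constant times $N(1+|i|)$. ∎

## 6 Calibration of Unimodal Families

### 6.1 Modes of positive order

Let $\gamma>0$. Denote by $\mathcal B$ the space of real functions of type $1$ with

$$
\|G\|=\int_{\mathbb R}(1+|t|)^\gamma|G|\,dt<\infty .
$$

Let $\mathcal B(s)$ be the cone of those that are nonnegative on $(-\infty,s]$ and nonpositive on $[s,\infty)$. For $x>0$, put $A=x^{-\gamma-3/2}$ and

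$$
\Lambda_x(G)=-A\int\operatorname{sgn}(t)|t|^\gamma G\,dt+\int G'\,dW .
$$

Convolution with a fixed Schwartz function reproduces every $G\in\mathcal B$, so $\|G'\|+\|G''\|\le C\|G\|$. By (8),

$$
\Big|\int G'\,dW\Big|\le C\zeta\|G\|. \tag{13}
$$

In particular $\Lambda_x$ is continuous on $\mathcal B$.

**Lemma 4.** *The functions $(s-t)E(t)$, $E\in\mathcal E$, are dense in $\mathcal B(s)$.*

*Proof.* Choose $\psi\in\mathcal E$ with $\psi(0)=1$. For a nonzero $G\in\mathcal B(s)$, the functions $G(s+(1-\eta)(t-s))\psi(\eta t)$ tend to $G$ in norm as $\eta\downarrow0$. They vanish at $s$, and their quotients by $s-t$ belong to $\mathcal E$. ∎

**Lemma 5.** *The events*

$$
\mathcal A_x=\{\exists s:\Lambda_x\ge0\text{ on }\mathcal B(s)\},\qquad
\mathcal A_x^+=\{\exists s:\Lambda_x>0\text{ on }\mathcal B(s)\setminus\{0\}\}
$$

*have the same probability $H(x)$. If $s$ is restricted to be $0$, they again have the same probability $H_0(x)$. Both functions tend to $1$ as $x\to0$ and to $0$ as $x\to\infty$.*

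*Proof.* First restrict both events to $|s|\le L$, where $L\ge0$, and call them $\mathcal A$ and $\mathcal A^+$. Take a dense sequence $(G_i)$ in $\mathcal B(0)$. By compactness, $\mathcal A$ is the intersection over $m$ of the events

$$
\max_{|s|\le L}\min_{i\le m}\Lambda_x(G_i(\cdot-s))\ge0,
$$

so it is measurable.

Let $y(0)=0$, and let $y'$ be the continuous function equal to $-1$ on $[-L,L]$, zero off $[-L-1,L+1]$, and linear in between. For $|s|\le L$ and nonzero $G\in\mathcal B(s)$, analyticity gives

$$
\int G'\,dy=\int_{-L-1}^{-L}G\,dt-\int_L^{L+1}G\,dt>0 .
$$

Hence $\{W-\eta y\in\mathcal A\}\subset\mathcal A^+\subset\mathcal A$ for every $\eta>0$. By the Cameron–Martin theorem, the probability of the first event tends to $P(\mathcal A)$ as $\eta\to0$. Thus $\mathcal A^+$ and $\mathcal A$ differ by a null set. Take $L=0$, or let $L\to\infty$.

Fourier inversion gives $\sup|G|\le\pi^{-1}\int|G|$. At most a fraction $2/\pi$ of the mass of $|G|$ can therefore lie in $[-1,1]$, and so $\|G\|\le C\int|t|^\gamma|G|$. By (13), $\Lambda_x$ is positive on $\mathcal B(0)\setminus\{0\}$ once $A>C\zeta$. This gives the limits at zero.

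For the limits at infinity, fix $E\in\mathcal E$ and put $E_m=E(\cdot-m)$ and $\tilde E_m=(m-t)E_m$. The pairs $(\int E_m'\,dW,\int\tilde E_m'\,dW)$, $m\in\mathbb Z$, form a stationary Gaussian sequence. Its marginal is nondegenerate and its covariances tend to zero. It is therefore ergodic and visits each open quadrant infinitely often. Almost surely there are thus $m<m'$ such that, for all large $x$,

$$
\Lambda_x(E_m)<0,\quad\Lambda_x(\tilde E_m)<0,\quad\Lambda_x(E_{m'})>0,\quad\Lambda_x(\tilde E_{m'})<0 .
$$

The function $(s-t)E_m=(s-m)E_m+\tilde E_m$ excludes every $s\ge m$. Likewise $(s-t)E_{m'}$ excludes every $s\le m'$. ∎

We can now prove our first main result.

**Theorem 2.** *Assume (A1)–(A3) with $\gamma>0$, and put*

$$
\tau=\sqrt{u_0(1-u_0)},\qquad a_n=\tau\,(c^2n)^{1/(2\gamma+3)} .
$$

*(a) Both $K_n/a_n$ and $\bar K_n/a_n$ converge in distribution to a variable $Z$ with $P(Z>x)=H(x)$.*

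*(b) Both $K_n(u_0)/a_n$ and $\bar K_n(u_0)/a_n$ converge in distribution to a variable $Z_0$ with $P(Z_0>x)=H_0(x)$.*

*The limit laws are continuous, are carried by $(0,\infty)$, and depend only on $\gamma$.*

*Proof.* Let $k/a_n\to x\in(0,\infty)$. We show that $P(K_n\ge k)$ and $P(\bar K_n\ge k)$ tend to $H(x)$. By Proposition 2, $\varepsilon_n(\delta_0)\to0$ in probability. It suffices to argue along subsequences on which this convergence is almost sure. Fix an outcome for which it holds and $\zeta<\infty$.

Put $\sigma_n=g(u_0)\sqrt{N/n}$. Then $\sigma_n\asymp N^{-1-\gamma}$. Since $u-u_0\sim\tau t/N$, (A3) gives

$$
\frac{h}{N\sigma_n}\to A|t|^\gamma\ \text{ locally uniformly},\qquad \frac{h}{N\sigma_n}\le C|t|^\gamma\ \text{ on }T_{\delta_0}. \tag{14}
$$

*Step 1: compactness.* Let $S_n\in\mathcal S_k$ satisfy $\|S_n\|_Q=O(\sigma_n)$. By (6), the associated functions $G_n$ are uniformly bounded on $\mathbb R$, so $|G_n(z)|\le Ce^{|\operatorname{Im}z|}$. A subsequence converges locally uniformly, with all derivatives, to a function $G$. By (5) and Fatou's lemma, $G\in\mathcal B$. Along this subsequence,

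$$
\langle S_n,Q_n-Q\rangle/\sigma_n\to\int G'\,dW. \tag{15}
$$

Indeed, Proposition 2 reduces the left side to $\int_{T_{\delta_0}}(g/g(u_0))G_n'\,dW+o(1)$. The part over $[-L,L]$ converges by (8). By (8) and (5), the rest is at most

$$
C\zeta\sup_{|t|\ge L}\sqrt{\log(2+|t|)}\,(1+|t|)^{-\gamma},
$$

which tends to zero as $L\to\infty$.

*Step 2: on $\mathcal A_x^+$, eventually $K_n\ge k$.* Choose $s$ as in that event, and let $v_n$ be the point with coordinate $t=s$. Suppose that $K_n(v_n)<k$ infinitely often. Proposition 1 then gives $S_n\in\mathcal C_k(v_n)$ with $\|S_n\|_Q=\sigma_n$ and $\langle S_n,Q_n\rangle\le0$. Take a limit $G$ as in Step 1. Since $S_n(1)\to0$, we have $G\in\mathcal B(s)$.

Put $f=-\operatorname{sgn}(t)G$. The function $\varphi_{S_n,u_0}$ can be negative only between $u_0$ and $v_n$, where it converges uniformly to $f$ in the variable $t$. By (2) and (14),

$$
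\langle S_n,Q\rangle/\sigma_n\to1-2A\int|t|^\gamma f^-\,dt .
$$

Adding (15), we obtain

$$
\langle S_n,Q_n\rangle/\sigma_n\to\Big(1-A\int|t|^\gamma|G|\,dt\Big)+\Lambda_x(G).
$$

The bracket is nonnegative by Fatou's lemma. If $G=0$, the limit is $1$. Otherwise it is at least $\Lambda_x(G)>0$. Both cases contradict the choice of $S_n$.

*Step 3: if $\bar K_n\ge k$ infinitely often, then $\mathcal A_x$ holds.* Suppose that (1) is solvable in $\mathcal U_{v_n}$ along a subsequence. We may assume that $s_n=N(v_n-u_0)/\tau$ converges in $[-\infty,\infty]$. For $E\in\mathcal E$, put

$$
S_n^0=\tau^{-4}u^2(1-u)^2R_{E,0},\qquad S_n^1=\frac N\tau(u_0-u)S_n^0 .
$$

In the variable $t$ these converge to $E$ and $-tE$. By Lemma 3, both are $O(u^2(1-u)^2(1+|t|)^{-b})$ for every $b$. Using (14) on $T_{\delta_0}$ and the integrability of $w$ outside it, we see that their norms are $O(\sigma_n)$. Dominated convergence and (15) then give

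$$
\langle S_n^0,Q_n\rangle/\sigma_n\to\Lambda_x(E),\qquad\langle S_n^1,Q_n\rangle/\sigma_n\to\Lambda_x(-tE).
$$

Since $s_nS_n^0+S_n^1\in\mathcal C_k(v_n)$, Proposition 1 yields

$$
s_n\{\Lambda_x(E)+o(1)\}+\Lambda_x(-tE)+o(1)\ge0. \tag{16}
$$

By (8), $\Lambda_x(E(\cdot-m))\to\mp\infty$ as $m\to\pm\infty$. So $\Lambda_x$ takes both signs on $\mathcal E$, and (16) rules out $s_n\to\pm\infty$. Thus $s_n\to s\in\mathbb R$, and $\Lambda_x((s-t)E)\ge0$ for every $E\in\mathcal E$. By Lemma 4, $\mathcal A_x$ holds.

*Step 4: conclusion.* Steps 2 and 3 and Lemma 5 give the required convergence. In particular $H$ is nonincreasing. The convergence holds for every sequence with $k/a_n\to x$, including sequences that approach $x$ arbitrarily slowly from either side. Hence $H(x-)=H(x)=H(x+)$. Together with the limits in Lemma 5, this proves (a). Taking $v_n=u_0$ and $s=0$ throughout proves (b). ∎

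### 6.2 Modes with a corner

When $\gamma=0$, the obstruction is the largest of many local fluctuations, and the threshold becomes deterministic. Define

$$
\rho=\inf_{u\ne u_0}\frac hg=\inf_{u\ne u_0}\{u(1-u)\}^{3/4}\frac{|q'(u)|}{q(u)},\qquad
\kappa=\sup_E\frac{\|E'\|_2}{\|E\|_1},
$$

where the supremum is over nonzero nonnegative integrable functions of type $1$.

Our assumptions give $0<\rho<\infty$. Plancherel's theorem gives $\|f'\|_2^2\le\|f\|_1^2/(3\pi)$ for every integrable $f$ of type $1$. Testing with the Fejér kernel, we find $1/(30\pi)\le\kappa^2\le1/(3\pi)$. The approximation used in Lemma 4 shows that the supremum may be taken over $\mathcal E$. For type $\sigma$, it becomes $\kappa\sigma^{3/2}$.

**Lemma 6.** *For every $\eta>0$ there are $\sigma>1$ and an almost surely finite $\zeta_\eta$ with the following property. Every nonnegative $f$ of type $\sigma$ with $\int(1+|t|)f<\infty$ satisfies*

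$$
\Big|\int f'\,dW\Big|\le\int f(t)\Big\{(\kappa+\eta)\sqrt{2\log(2+|t|)}+\zeta_\eta\Big\}\,dt .
$$

*Proof.* Choose $b\in(0,1)$ with $\kappa(1+2b)^{3/2}(1+b)^2\le\kappa+\eta$, and put $\sigma=1+b$. Take a nonnegative Schwartz function $\psi$ of type $b$ with integral one. Poisson summation gives $\sum_m\psi(t-m)=1$. Choose $\lambda>0$ so that $\lambda\sum_m|t-m|\psi(t-m)\le b$ for all $t$.

For $m\in\mathbb Z$, let $V_m$ be the supremum of $|\int E'\,dW|$ over nonnegative $E$ of type $1+2b$ satisfying $\int E(t)(1+\lambda|t-m|)\,dt\le1$. The $V_m$ are identically distributed. As in (13), the integral is continuous in this weighted norm, so each $V_m$ is a finite supremum of a separable Gaussian process. Its standard deviations are at most $\kappa(1+2b)^{3/2}$. By (R3) and the Borel–Cantelli lemma,

$$
V_m\le(1+b)\kappa(1+2b)^{3/2}\sqrt{2\log(2+|m|)}+\zeta'
$$

for all $m$, with $\zeta'$ almost surely finite. Decomposing $f=\sum_mf\psi(\cdot-m)$ gives

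$$
\Big|\int f'\,dW\Big|\le\int f(t)\sum_mV_m\psi(t-m)(1+\lambda|t-m|)\,dt .
$$

To finish, use $\sqrt{\log(2+|m|)}\le\sqrt{\log(2+|t|)}+\sqrt{\log(1+|t-m|)}$. ∎

**Theorem 3.** *Assume (A1)–(A3) with $\gamma=0$. If $K$ is any of $K_n(u_0)$, $\bar K_n(u_0)$, $K_n$ and $\bar K_n$, then*

$$
\frac{K^3\log n}{n}\xrightarrow{P}\frac{3\rho^2}{2\kappa^2}.
$$

*Proof.* Choose $k$ so that

$$
\sqrt{2N^3\log N/n}\to x\rho/\kappa,\qquad 0<x<\infty. \tag{17}
$$

Then $\log N\sim\frac13\log n$. It suffices to prove that, with high probability, $K_n(u_0)\ge k$ if $x<1$, and $\bar K_n<k$ if $x>1$.

*Feasibility for $x<1$.* All estimates are uniform over $S\in\mathcal C_k(u_0)$ with $\|S\|_Q=1$. Write $T_\delta=(t_-,t_+]$. Fix $\nu\in(0,1/4)$ and $\psi\in\mathcal E$ with integral one. Put $L=N^{2\nu}$ and

$$
\chi=\big(g\,1_{[t_-,-L]}\big)*\big(N^{-\nu}\psi(N^{-\nu}\,\cdot)\big),\qquad\Psi=\psi*(1+t^2)^{-2}.
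$$

The function $\Psi$ has type $1$ and is comparable to $(1+t^2)^{-2}$. The function $\chi$ is nonnegative, has type $N^{-\nu}$, and is bounded by $C_\delta$. Since $dg/dt=O(1/N)$ on $T_{\delta/2}$ and $\psi$ decays rapidly, for large $N$:

- $|\chi'|+|\chi''|=o(1)$ on $\mathbb R$;
- $\chi=g+o(1)$ on $[t_-+L,-2L]$, and $\chi\le g+o(1)$ on $[t_--L,0]$;
- $\chi+|\chi'|+|\chi''|\le N^{-2}\Psi$ off $[t_--L,0]$.

We have $G\ge0$ on $[t_--L,0]$, and $|G|\le CN$ everywhere by (6). Hence $f=\chi G+\Psi$ is nonnegative on $\mathbb R$. It has type $1+N^{-\nu}$. By $g\le h/\rho$ and (5),

$$
\int_{t_--L}^0\chi G\,dt\le N\Big(\frac1\rho\int_0^{u_0}S|q'|\,du+o(1)\Big).
$$

Lemma 6 therefore gives, for any fixed $\eta>0$,

$$
\Big|\int f'\,dW\Big|\le N\sqrt{2\log N}\,\Big(\frac{\kappa+\eta}{\rho}\int_0^{u_0}S|q'|\,du+o(1)\Big). \tag{18}
$$

We next compare $\int f'\,dW$ with $\int_{t_-}^0gG'\,dW$. On $[t_-+L,-2L]$, the difference $gG'-(\chi G)'$ and its derivative are $o(1)(|G|+|G'|+|G''|)$. By (8) and (5), this interval contributes $o(N\sqrt{\log N})$.

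The three deterministic intervals $[t_--L,t_-]$, $[t_-,t_-+L]$ and $[-2L,0]$ split into $O(L)$ pieces of length between one and two. By a union bound, with high probability $W$ oscillates by at most $C\sqrt{\log L}$ on every piece. By (7) and (5), these intervals contribute at most $C_\delta N\sqrt{\nu\log N}$. The rest of the line and the term $\Psi$ contribute $O(\zeta)$, by (8), (6) and Bernstein's inequality.

The same argument applies on $[0,t_+]$ to $\Delta-G$, which also satisfies (5) and (6). The two integrals that appear in (18) add up to at most $\|S\|_Q=1$. By (17) and Proposition 2, with high probability,

$$
\langle S,Q_n\rangle\ge1-x(1+\eta/\kappa)-C\sqrt\delta-C_\delta\sqrt\nu-o_P(1).
$$

Choose $\eta$ and $\delta$ small, and then $\nu$ small. The right side is positive with high probability, and Proposition 1 gives $K_n(u_0)\ge k$.

*Infeasibility for $x>1$.* Choose $\eta>0$ with $x(1-\eta)>1+\eta$. Take a nondegenerate compact interval $J\subset(0,1)\setminus\{u_0\}$ on which $h\le(1+\eta)\rho g$. By reflection, we may assume that $J$ lies to the left of $u_0$. Fix $v_1\in(\max J,u_0)$.

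We first exclude the modes $v\le v_1$. For a polynomial $R\ge0$ on $[0,1]$ and $S=(v-u)u^2(1-u)^2R$, (2) gives

$$
\langle S,Q\rangle=\int_0^1(v-u)\operatorname{sgn}(u_0-u)Rw\,du .
$$

Choose $R$ uniformly close to a nonzero nonnegative continuous function supported in $(v_1,u_0)$. The integral is then bounded above by a negative constant for all $v\le v_1$. The degree of $S$ is fixed and $Q_n\to Q$ in $L^1$ in probability. So, with high probability, $\langle S,Q_n\rangle<0$ for all these $v$, and Proposition 1 excludes them.

For $v>v_1$, take $E\in\mathcal E$ with $\int E=1$ and $\|E'\|_2\ge(1-\eta)\kappa$. Let $m$ range over the integers for which the point $\bar u$ with coordinate $t=m$ lies in $J$. Their number is of order $N$. Put

$$
S_{m,v}=\frac{(v-u)u^2(1-u)^2}{(v-\bar u)\bar u^2(1-\bar u)^2}\,R_{E,m}\in\mathcal C_k(v).
$$

By Lemma 3, this equals $E(t-m)+O(N^{-1}(1+|t-m|)^{-2})$, and the same holds for two $t$-derivatives. It is also $O(u^2(1-u)^2(1+|t-m|)^{-b})$ for every $b$. Both estimates are uniform in $m$ and $v>v_1$. Hence

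$$
N\langle S_{m,v},Q\rangle\le N\|S_{m,v}\|_Q=h(\bar u)+o(1).
$$

Put $\xi_m=\int E'(t-m)\,dW$. For small $\delta$, Proposition 2 and (8) give, uniformly in $m$ and $v$,

$$
N\langle S_{m,v},Q_n\rangle\le h(\bar u)+\sqrt{N^3/n}\,g(\bar u)\xi_m+C\sqrt\delta+o_P(1).
$$

The sequence $(\xi_m)$ is stationary and Gaussian, with rapidly decreasing covariances. By (R4), its minimum over our range is $-(\|E'\|_2+o_P(1))\sqrt{2\log N}$. At the minimizing $m$, the last bound is at most

$$
\rho g(\bar u)\{1+\eta-x(1-\eta)\}+C\sqrt\delta+o_P(1).
$$

For small $\delta$ this is negative with high probability. Proposition 1 then excludes all $v>v_1$ at once. ∎

**Remark 1.** For the Gaussian law, $u_0=1/2$, $\gamma=1$ and $c=2\pi$. For the Laplace law, $\rho^2=\inf_{u<1/2}(1-u)^{3/2}u^{-1/2}=1/2$. These values give the two formulas in the introduction.

**Remark 2.** Under the assumptions of either theorem, $K_n/\bar K_n\to1$ in probability. In Theorem 2 this follows because the two variables are ordered and have the same positive limit law. Restricting attention to the maximum entropy family thus costs nothing to first order.

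**Remark 3.** Theorems 2 and 3 do not cover densities with flat pieces, or modes at the boundary of the support as in the exponential law. Theorem 1 has no such restriction.

### 6.3 Calibration algorithm

Proposition 1 leads to the following procedure.

1. Choose $k$ and compute the empirical L-moments. Under (A1)–(A3), Theorems 2 and 3 describe the orders for which the next step can succeed.
2. Find $v\in(0,1)$ such that $\langle S,Q_n\rangle>0$ on $\mathcal C_k(v)\setminus\{0\}$.
3. Choose $\beta$ as in Definition 1, and choose $\alpha\in(0,\alpha^*)$.
4. Minimize the strictly convex function $\int_0^1\exp(\beta\varphi_{S,v})\,du-\langle S,Q_n\rangle+\alpha S(1)$ over $\mathcal S_k$.
5. Choose $\mu$ to match the sample mean.

## Appendix A

**(R1)** (Mastroianni and Totik, 2000, Theorems 3.1 and 4.1.) Let $\Omega$ be a $2\pi$-periodic doubling weight, meaning that $\int_{2I}\Omega\le C\int_I\Omega$ for all intervals $I$. Put $\Omega_N(\theta)=N\int_{\theta-1/N}^{\theta+1/N}\Omega$. For trigonometric polynomials $T$ of degree at most $N$,

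$$
\int|T|\Omega_N\asymp\int|T|\Omega,\qquad\int|T'|\Omega\le CN\int|T|\Omega .
$$

The integrals are over a period, and the constants depend only on $\Omega$.

**(R2)** (Csörgő and Révész, 1978.) For each $n$, the empirical quantile function $U_n$ of a uniform sample can be coupled with a Brownian bridge $B_n$ so that $\sup_u|\sqrt n(U_n(u)-u)-B_n(u)|=O_P(n^{-1/2}\log n)$.

**(R3)** (The Borell–TIS inequality; Adler and Taylor, 2007, Theorem 2.1.1.) Let $V$ be the supremum of an almost surely bounded, separable, centered Gaussian process with variances at most $s^2$. Then $EV<\infty$, and $P(V>EV+y)\le e^{-y^2/(2s^2)}$ for $y>0$.

**(R4)** (Berman, 1964.) Let $(\xi_m)$ be a stationary standard Gaussian sequence whose covariances satisfy $r_m\log m\to0$. Then $\max_{1\le i\le m}\xi_i/\sqrt{2\log m}\to1$ in probability.

## References

[S] The source manuscript on maximum entropy families of quantile functions interpolating L-moments. The copy consulted carries no title or author names.

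Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Alvarez, L. A. F., Chiann, C. and Morettin, P. A. (2025). Inference on model parameters with many L-moments. *J. Econometrics*.

Alvarez, L. A. F. and Orestes, V. M. (2026). Quantile mixture models: theory and applications. arXiv:2612.35512.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.

Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* 6.

Hall, P. and York, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* 11.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52.

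Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference* 137.

Kadane, J. B. (1974). A characterization of triangular arrays which are expectations of order statistics. *J. Appl. Probab.* 11.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* 91.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16.

Papadatos, N. (2017). On sequences of expected maxima and expected ranges. *J. Appl. Probab.* 54; arXiv:1610.06835.

Rosen, Z., Scholten, G. and Vinzant, C. (2020). Sparse moments of univariate step functions and allele frequency spectra. arXiv:2012.14467.

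Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. B* 43.
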